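# A Short Proof of the High Resolution Property of Tapered Window Estimates

Claude

*Autonomous unpublished manuscript*

**Summary.** Dahlhaus (1990) proved that the smoothed periodogram has integrated relative mean square error $O(T^{-4/5})$, uniformly over a class of spectra with peaks and troughs as narrow as $1/T$. The result requires a bounded and sufficiently smooth data taper, a centred kernel, and a local bandwidth adapted to the true spectrum. We give a short, self-contained proof, which includes the leading terms of bias and variance and the discrete versions of the estimate and of the error. One inequality replaces the normalized periodogram by that of a white noise. The remainders are $O(T^{4\kappa-1}\log T)$, where $T^\kappa$ bounds the derivatives of the taper, so the original condition $\kappa<1/40$ is relaxed to $\kappa<1/20$.

**Contents**

1. Introduction
2. The Class of Processes and Its Local Scale
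3. Tapered Window Estimates
4. Concluding Remarks

Appendix

## 1. Introduction

Let $X_0,\dots,X_{T-1}$ be observations of a real stationary process with mean zero and spectral density $f$. For a data taper $h_{t,T}$, put $H_{m,T}=\sum_t h_{t,T}^m$ and

$$I_T(\lambda)=(2\pi H_{2,T})^{-1}\Big|\sum_{t=0}^{T-1}h_{t,T}X_te^{-i\lambda t}\Big|^2 .$$

All functions of a frequency have period $2\pi$, and $|\lambda|$ is the distance of the frequency $\lambda$ from $2\pi\mathbb Z$. We study the window estimates

$$f_T(\lambda)=\int I_T(\lambda+\alpha)W_N(\alpha)\,\nu(d\alpha),\qquad W_N(\alpha)=NW(N\alpha)\quad(\alpha\in\Pi=(-\pi,\pi]). \tag{1.1}$$

Here $\nu$ is either Lebesgue measure on $\Pi$, giving the estimate $f_T^{(1)}$, or the measure with mass $2\pi/T$ at each Fourier frequency $2\pi s/T$, giving $f_T^{(2)}$. The error is measured by

$$\mathrm{IBIAS}(f_T)=\int_\Pi\Big(\frac{Ef_T(\lambda)}{f(\lambda)}-1\Big)^2d\lambda,\qquad \mathrm{IVAR}(f_T)=\int_\Pi\operatorname{var}\frac{f_T(\lambda)}{f(\lambda)}\,d\lambda,$$

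and $\mathrm{IMSE}=\mathrm{IBIAS}+\mathrm{IVAR}$. Replacing $d\lambda$ by the discrete measure gives SBIAS, SVAR and SMSE.

Dahlhaus (1990), cited below as [D], introduced classes $\mathscr X_T$ that contain ARMA processes with roots at distance $1/T$ from the unit circle. He called $f_T$ a high resolution estimate if $\sup_{\mathscr X_T}\mathrm{IMSE}(f_T)=O(T^{-4/5})$. His main result, [D, Theorem 3.6], establishes this property for (1.1).

We know of no proof other than the original one. It expands $f(\lambda+\alpha)/f(\lambda)$ for all $\alpha$, with a remainder that is a multiple sum over peaks, troughs and exponents. The principal part of the variance is split into a main term and 63 fivefold integrals, which are estimated in groups by convolution inequalities. The other two parts of the variance and the discrete cases are left to analogous arguments.

We instead compare $I_T(\alpha)/f(\alpha)$ with the periodogram of a white noise, one frequency at a time. The difference is so small that the triangle inequality suffices to sum it over the window. In particular, no covariance between periodogram ordinates of $X_t$ has to be calculated. What is left is Taylor's formula inside the window and a variance calculation for white noise.

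The comparison itself is the classical approximation of Bartlett (1955); cf. Brockwell and Davis (1991, Sect. 10.3). It was used for spectra with a pole or a zero by Robinson (1995), and with a taper by Velasco (2000). Giraitis and Koul (2013) obtain sharp bounds of this type for weighted sums of nontapered periodograms, assuming independent innovations and a single singularity $|\lambda|^{-2d}$ with $|d|<1/2$. Our contribution is a version that is uniform over $\mathscr X_T$, and the observation that it yields the whole theorem. The white noise calculation follows the usual lines (cf. Brillinger, 1981, Chap. 5; Amrein and Künsch, 2010, Sect. 4).

Section 2 describes the class, and Sect. 3 states the comparison and the theorem. The proofs are in the appendix. They use no result of [D]. From time series theory we need only the spectral representation and the expression of fourth moments by cumulants.

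Our estimates are written in terms of

$$\ell(u)=(1+T|u|)^{-1},$$

which agrees up to a factor 2 with $L_T(u)/T$ in the notation of [D]. For both choices of $\nu$, all $c$ and $T\ge2$,

$$\int\ell(u-c)^p\,\nu(du)\le K_p\begin{cases}T^{-p},&0<p<1,\\ T^{-1}\log T,&p=1,\\ T^{-1},&p>1.\end{cases}\tag{1.2}$$

Indeed, an arc of length $1/T$ has measure at most $2\pi/T$, so the integral is at most $4\pi T^{-1}\sum_{0\le m\le\pi T}(1+m)^{-p}$. We also use the elementary bounds

$$\Big|\int g\,d\nu-\int_\Pi g(\beta)\,d\beta\Big|\le\frac{2\pi}T\,\mathrm{TV}(g),\qquad\int_\Pi|g(\beta+u)-g(\beta)|\,d\beta\le|u|\,\mathrm{TV}(g),\tag{1.3}$$

where $\mathrm{TV}(g)$ is the total variation over a period. The norm of $L^p(\Pi,d\lambda)$ is $\|\cdot\|_p$. Constants $K$ and $O$-terms depend only on the fixed quantities in the assumptions, and never on $T$, the frequency or the process. Throughout, $T$ is sufficiently large.

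## 2. The Class of Processes and Its Local Scale

The following is [D, Definition 2.1], with peaks and troughs distinguished by the sign of an exponent.

**(2.1) Definition.** Let $s_1,s_2\in\mathbb N_0$, $\delta_0>0$ and $C_0>1$. The class $\mathscr X_T$ consists of the processes $X_t=\sum_sa_sY_{t-s}$ with the following properties.

(i) $Y_t$ is fourth order stationary with mean zero. Its spectral density is three times differentiable, with $C_0^{-1}\le f_Y\le C_0$ and $|f_Y^{(m)}|\le C_0$ for $m=1,2,3$. Its fourth order cumulant spectrum is continuous, with $|f_{4,Y}|\le C_0^2$.

(ii) With $A(\lambda)=\sum_sa_se^{-i\lambda s}$ we have

$$f=|A|^2f_Y=f_Y\prod_{j=1}^rg_j^{m_j},$$

where the $m_j$ are nonzero integers with $-s_2\le m_j\le s_1$. Each $g_j$ is three times differentiable and is associated with a frequency $\lambda_j$ and a number $0<T_j\le T$. The $\lambda_j$ are at least $2\delta_0$ apart. Writing $\rho_j(\lambda)=\max\{|\lambda-\lambda_j|,1/T_j\}$, we have

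$$C_0^{-1}\rho_j^2\le g_j\le C_0\rho_j^2,\qquad|g_j'(\lambda)|\le C_0|\lambda-\lambda_j|,\qquad|g_j''|,\ |g_j'''|\le C_0,\tag{2.1}$$

$$|g_j''(\lambda)|\ge C_0^{-1}\quad\text{for }|\lambda-\lambda_j|\le\delta_0.\tag{2.2}$$

The separation implies $r\le\max\{1,\pi/\delta_0\}$. It also implies that, at any frequency, at most one $\rho_j$ is smaller than $\delta_0$.

We describe all peaks and troughs by one function. Put

$$L=\max\{1,1/\rho_1,\dots,1/\rho_r\},\qquad\theta=(L/T)^{1/5}.$$

Then $1\le L\le T$ and $\theta\le1$. The function $1/L$, which is the local scale on which $f$ varies, has Lipschitz constant 1. Moreover,

$$\theta(\lambda)^5=\frac{L(\lambda)}T\le\frac1T+2\sum_j\ell(\lambda-\lambda_j),\quad\text{so (1.2) also holds with $\theta^5$ in place of $\ell$.}\tag{2.3}$$

**(2.2) Lemma.** *Let $X_t\in\mathscr X_T$, and write $x=|u|L(\lambda)$ and $y=|u|L(\lambda+u)$.*

(a) *$|f^{(m)}|\le KL^mf$ for $m=1,2,3$.*

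(b) *Fix $c>0$. If $x\le\max\{1/2,c\,\theta(\lambda)\}$, then*

$$L(\lambda+u)\le KL(\lambda)\qquad\text{and}\qquad f(\lambda+u)/f(\lambda)=1+O(x).$$

(c) *If $k\ge\max\{1,s_1,s_2,s_1+s_2-1\}$, then for all $\lambda$ and $u$*

$$\Big|\sqrt{f(\lambda+u)/f(\lambda)}-1\Big|\le Kx(1+y)\,\ell(u)^{1-k}.$$

## 3. Tapered Window Estimates

### 3.1 The Taper

**(3.1) Assumption.** Let $k\ge1$ be an integer and $\kappa\ge0$. We have $h_{t,T}=h_T(t/T)$, where $h_T\in C^{k-1}(\mathbb R)$ is real and vanishes outside $[0,1)$. Outside a set of at most $C_3$ points, $h_T$ is $k+1$ times differentiable with $|h_T^{(k)}|+|h_T^{(k+1)}|\le C_3T^\kappa$. Finally, $H_{2,T}\ge T/C_3$.

Tapers of degree $(k,\kappa)$ in the sense of [D, Definition 3.1] satisfy this assumption. Put

$$\tau_T=\frac{TH_{4,T}}{H_{2,T}^2},\qquad\phi(u)=(2\pi H_{2,T})^{-1/2}\sum_th_{t,T}e^{-iut}.$$

Then $\|\phi\|_2=1$ and $1\le\tau_T\le C_3\sup h_T^2$. The next inequality is due to Dahlhaus (1988, Lemma 5.4). We include a proof by summation by parts.

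**(3.2) Lemma.** *Under Assumption 3.1, $|\phi(u)|\le KT^{\kappa+1/2}\ell(u)^{k+1}$. Consequently, $\|\phi\|_1\le KT^{\kappa-1/2}$.*

### 3.2 The Kernel and the Local Bandwidth

We assume that

$$W\ge0\text{ has bounded variation},\quad W=0\text{ outside }[-c_2,c_2],\quad\int W=1,\quad\int xW(x)\,dx=0.\tag{3.1}$$

The inverse bandwidth $N=N(T,f,\lambda)$ is measurable in $\lambda$ and satisfies, with positive constants $C_1,C_2$,

$$C_2T^{1/5}L(\lambda)^{4/5}\le N\le C_1T^{1/5}L(\lambda)^{4/5}.\tag{3.2}$$

Thus $N/T$ has exact order $\theta^4$, and $L/N$ has exact order $\theta$.

Since $r$ is bounded, (3.2) is the pair of conditions [D, (3.6), (3.7)]. The entry 1 in the definition of $L$ covers the case $r=0$. Otherwise it only changes constants, because [D] works with $1/\rho_j\ge1/\pi$. For completeness we also verify the example given there.

**(3.3) Lemma.** *For fixed $c>0$, condition (3.2) holds uniformly over $\mathscr X_T$ for*

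$$N=cT^{1/5}q^{2/5},\qquad q=1+|(\log f)''|+\{(\log f)'\}^2.\tag{3.3}$$

### 3.3 Reduction to White Noise and Convergence of the Estimates

Let $X_t=\int e^{it\gamma}dZ_X(\gamma)$ be the spectral representation, and put $\varepsilon_t=\int e^{it\gamma}f(\gamma)^{-1/2}dZ_X(\gamma)$. The $\varepsilon_t$ are real and uncorrelated with variance $2\pi$, but they need not be independent. Let $J_T$ be their periodogram with the taper $h_{t,T}$, so that $EJ_T(\alpha)=1$.

**(3.4) Proposition.** *Let Assumption 3.1 hold with $k\ge\max\{s_1,s_2,s_1+s_2-1\}$. Then, for all $X_t\in\mathscr X_T$ and all $\alpha$,*

$$\Big\{E\Big(\frac{I_T(\alpha)}{f(\alpha)}-J_T(\alpha)\Big)^2\Big\}^{1/2}\le KT^{2\kappa}\,\frac{L(\alpha)}T .$$

By (2.3), the square of this bound has integral $O(T^{4\kappa-1})$. For $\kappa<1/20$, the difference is therefore negligible even before any smoothing.

**(3.5) Theorem.** *Let $s_1+s_2\ge1$, and let the taper satisfy Assumption 3.1 with $k\ge\max\{s_1,s_2,s_1+s_2-1\}$ and $\kappa<1/20$. Let $W$ satisfy (3.1), and let $N$ satisfy (3.2), for example (3.3). Then, for $i=1,2$ and uniformly over $\mathscr X_T$,*

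(a) $\displaystyle\ \mathrm{IBIAS}(f_T^{(i)})=\frac14\Big(\int x^2W(x)\,dx\Big)^2\int_\Pi\frac1{N^4}\Big(\frac{f''(\lambda)}{f(\lambda)}\Big)^2d\lambda+O(T^{4\kappa-1}\log T)=O(T^{-4/5}),$

(b) $\displaystyle\ \mathrm{IVAR}(f_T^{(i)})=2\pi\tau_T\int W(x)^2dx\int_\Pi\frac NT\,d\lambda+O(T^{4\kappa-1}\log T)=O(\tau_TT^{-4/5}).$

(c) *If $\tau_T$ is bounded, in particular if the tapers are uniformly bounded, then*

$$\sup_{\mathscr X_T}\mathrm{IMSE}(f_T^{(i)})=O(T^{-4/5}).$$

*These assertions also hold for* SBIAS, SVAR *and* SMSE, *with $d\lambda$ replaced by the discrete measure.*

The remainders are $o(T^{-4/5})$. Taking suprema over $\mathscr X_T$ therefore gives [D, Theorem 3.6].

(3.6) *Remarks.* We have made explicit three points that are implicit in [D]. None of them weakens the theorem.

(i) The condition $\int xW(x)\,dx=0$ is used in [D, (A.16)], the expansion whose squared leading term appears in (a). Without it, the relative bias contains the term $N^{-1}(f'/f)\int xW(x)\,dx$. Then IBIAS has order $T^{-2/5}$ already for a fixed nonconstant spectrum.

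(ii) The factor $\tau_T$ is treated as bounded in [D]. This is necessary for (c), since the leading term in (b) has exact order $\tau_TT^{-4/5}$. Our expansions do not require it.

(iii) For a general $N$, the leading terms of SBIAS and SVAR must be sums, because $N$ can be changed at the Fourier frequencies without changing any integral. For the bandwidth (3.3), sums and integrals are interchangeable; see A.3.

## 4. Concluding Remarks

Leakage from distant frequencies enters the proof only through Lemma 2.2(c). The factor $\ell^{1-k}$ in that bound is cancelled by the decay $\ell^{k+1}$ of the taper, which explains the condition on $k$. After this step, $f$ is used only inside the smoothing window.

As in [D], the bandwidth depends on the unknown spectrum. We have not considered data-driven bandwidths or the lower bounds of [D, Sects. 4 and 5], and we do not claim that the constant $1/20$ is best possible.

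## Appendix

### A.1 The Local Scale: Proof of Lemma 2.2

(a) By (2.1), $|g_j'|/g_j\le K/\rho_j$, while $|g_j''|/g_j$ and $|g_j'''|/g_j$ are at most $K/\rho_j^2$. Since $L\ge1$, each of the functions $p=g_j$ and $p=f_Y$ satisfies $|p^{(m)}|\le KL^mp$ for $m\le3$. By the product and quotient rules, this property passes to products and reciprocals.

(b) If $x\le1/2$, the Lipschitz property gives

$$1/L(\lambda+u)\ge1/L(\lambda)-|u|\ge1/\{2L(\lambda)\}.$$

Otherwise $\theta(\lambda)>1/(2c)$, and so $L(\lambda+u)\le T\le(2c)^5L(\lambda)$. These bounds also hold at every point of the arc from $\lambda$ to $\lambda+u$. Hence (a) gives $|\log f(\lambda+u)-\log f(\lambda)|\le Kx$. Since $x$ is bounded, the assertion follows.

(c) Put $R=\sqrt{f(\lambda+u)/f(\lambda)}$. If $x\le1/2$, then $|R-1|\le|R^2-1|\le Kx$ by (b), which suffices. Let $x>1/2$. By (2.1) and the Lipschitz property of the $\rho_j$,

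$$R\le K\prod_j\Big(\frac{\rho_j(\lambda+u)}{\rho_j(\lambda)}\Big)^{m_j}\le K\prod_{m_j>0}\Big(1+\frac{|u|}{\rho_j(\lambda)}\Big)^{s_1}\prod_{m_j<0}\Big(1+\frac{|u|}{\rho_j(\lambda+u)}\Big)^{s_2}.$$

In each of the last two products, at most one denominator is smaller than $\delta_0$. Therefore

$$|R-1|\le R+1\le K(1+x)^{s_1}(1+y)^{s_2}.$$

Both $1+x$ and $1+y$ are at most $1/\ell(u)$, because $L\le T$. The condition on $k$ says that $(s_1-1)_++(s_2-1)_+\le k-1$. Hence the right side is at most $K(1+x)(1+y)\ell(u)^{1-k}$. Finally, $1+x\le3x$. $\square$

### A.2 The Taper: Proof of Lemma 3.2

Integrating $h_T^{(k)}$ repeatedly from 0 gives $|h_T|\le KT^\kappa$, and thus $|\phi|\le KT^{\kappa+1/2}$.

Define $h_T^{(k)}$ at the exceptional points by its right limits. It has a bounded number of jumps, each of size $O(T^\kappa)$, and its derivative between them is $O(T^\kappa)$. Its total variation on $\mathbb R$ is therefore $O(T^\kappa)$. If $\nabla$ is the backward difference in $t\in\mathbb Z$, then

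$$\nabla^kh_{t,T}=\int_{[0,1/T]^k}h_T^{(k)}(t/T-z_1-\dots-z_k)\,dz .$$

Taking one more difference and summing over $t$ gives $\sum_t|\nabla^{k+1}h_{t,T}|\le KT^{\kappa-k}$. Hence

$$|1-e^{-iu}|^{k+1}|\phi(u)|=(2\pi H_{2,T})^{-1/2}\Big|\sum_t\nabla^{k+1}h_{t,T}\,e^{-iut}\Big|\le KT^{\kappa-k-1/2}.$$

Since $|1-e^{-iu}|\ge2|u|/\pi$, we obtain $|\phi(u)|\le KT^{\kappa+1/2}\min\{1,(T|u|)^{-k-1}\}$. This is the first assertion, and the second follows from (1.2). $\square$

### A.3 The Bandwidth Example: Proof of Lemma 3.3

We must show that $q$ has exact order $L^2$. Lemma 2.2(a) gives $q\le KL^2$. If $L(\lambda)\le\max\{1,1/\delta_0\}$, the lower bound follows from $q\ge1$.

Otherwise $L(\lambda)=1/\rho_j(\lambda)$ for some $j$ with $\rho_j(\lambda)<\delta_0$, and all other $\rho_i(\lambda)$ are at least $\delta_0$. The first two derivatives of $\log f-m_j\log g_j$ at $\lambda$ are then $O(1)$. By (2.1) and (2.2), we have at $\lambda$

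$$C_0^{-2}L^2\le|g_j''|/g_j\le|(\log g_j)''|+\{(\log g_j)'\}^2\le Kq.\qquad\square$$

To verify the last statement of Remark 3.6(iii), note that $q$ is Lipschitz, with $|q'|\le KL^3$ almost everywhere by Lemma 2.2(a). Thus $|N'|\le KLN$, and both $N/T$ and $N^{-4}(f''/f)^2$ have derivative $O(L\theta^4)=O(T\theta^9)$. By (2.3), their total variations are $O(1)$. By (1.3), their sums and integrals differ by $O(1/T)$.

### A.4 Reduction to White Noise: Proof of Proposition 3.4

For $\psi\in L^2(\Pi)$ put $Z(\psi)=\int\psi f^{-1/2}dZ_X$.

**(A.1) Lemma.** *For all $\psi,\psi_1,\dots,\psi_4\in L^2(\Pi)$,*

$$|\operatorname{cum}(Z(\psi_1),\dots,Z(\psi_4))|\le K\|\psi_1\|_1\|\psi_2\|_1\|\psi_3\|_2\|\psi_4\|_2,\qquad E|Z(\psi)|^4\le K\|\psi\|_2^4.$$

*Proof.* We have $Z(\psi)=\int\psi Af^{-1/2}dZ_Y$ and $|A|f^{-1/2}=f_Y^{-1/2}\le C_0^{1/2}$. It is therefore enough to prove both bounds for integrals $U=\int\psi\,dZ_Y$.

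For trigonometric polynomials, the definition of $f_{4,Y}$ shows that the cumulant equals

$$\int_{\Pi^3}\psi_1(\gamma_1)\psi_2(\gamma_2)\psi_3(\gamma_3)\psi_4(-\gamma_1-\gamma_2-\gamma_3)f_{4,Y}(\gamma)\,d\gamma .$$

The Cauchy–Schwarz inequality in $\gamma_3$ gives the first bound. Since $\bar U=\int\overline{\psi(-\gamma)}\,dZ_Y(\gamma)$, it follows that

$$E|U|^4\le3(E|U|^2)^2+|\operatorname{cum}(U,U,\bar U,\bar U)|\le K\|\psi\|_2^4 .$$

By this inequality, approximating $\psi$ by polynomials in $L^2(\Pi)$ makes the integrals converge in fourth mean. Both bounds thus extend to $L^2(\Pi)$. $\square$

*Proof of Proposition 3.4.* Put

$$U_\alpha=Z(\phi(\alpha-\cdot)),\qquad\psi(\gamma)=\phi(\alpha-\gamma)\Big(\sqrt{f(\gamma)/f(\alpha)}-1\Big),\qquad V=Z(\psi).$$

The spectral representation gives $J_T(\alpha)=|U_\alpha|^2$ and $I_T(\alpha)/f(\alpha)=|U_\alpha+V|^2$. We multiply the bounds of Lemma 2.2(c) and Lemma 3.2, and then use $|u|\ell(u)\le1/T$:

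$$\begin{aligned}|\psi(\alpha+u)|&\le KT^{\kappa+1/2}\,|u|L(\alpha)\,\{1+|u|L(\alpha+u)\}\,\ell(u)^2\\&\le KT^{\kappa+1/2}\,\frac{L(\alpha)}T\Big\{\ell(u)+\frac{L(\alpha+u)}T\Big\}.\end{aligned}$$

By (1.2) and (2.3), the last factor has $L^2$-norm $O(T^{-1/2})$. Hence $\|\psi\|_2\le K\eta$, where $\eta=T^\kappa L(\alpha)/T\le T^\kappa$. Now

$$\big||U_\alpha+V|^2-|U_\alpha|^2\big|\le|V|\,(2|U_\alpha|+|V|).$$

By the Cauchy–Schwarz inequality, Lemma A.1 and $\|\phi\|_2=1$, the root mean square of the right side is at most $K\eta(1+\eta)\le KT^{2\kappa}L(\alpha)/T$. $\square$

### A.5 Convergence of the Estimates: Proof of Theorem 3.5

Fix $\lambda$, and write $L,\theta,N$ for the values at $\lambda$. Let $\nu$ be either measure in (1.1). Since $N\ge C_2T^{1/5}$, we may assume $c_2/N<\pi$.

On the window $|\alpha|\le c_2/N$ we have $|\alpha|L\le(c_2/C_2)\theta$. Lemma 2.2(b) therefore gives

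$$L(\lambda+\alpha)\le KL,\qquad f(\lambda+\alpha)/f(\lambda)=1+O(\theta)\qquad(|\alpha|\le c_2/N).\tag{A.1}$$

The function $\alpha^mW_N(\alpha)$ has total variation $O(N^{1-m})$. By (1.3) and $N/T=O(\theta^4)$,

$$\int\alpha^mW_N(\alpha)\,\nu(d\alpha)=N^{-m}\Big\{\int x^mW(x)\,dx+O(\theta^4)\Big\},\qquad m=0,1,2.\tag{A.2}$$

In particular, $\int W_N\,d\nu\le K$.

*The reduction.* Write

$$\frac{f_T(\lambda)}{f(\lambda)}=S+\Delta,\qquad S=\int\frac{f(\lambda+\alpha)}{f(\lambda)}\,J_T(\lambda+\alpha)W_N(\alpha)\,\nu(d\alpha).$$

Minkowski's inequality, Proposition 3.4 and (A.1) give $(E\Delta^2)^{1/2}\le KT^{2\kappa}\theta^5$. Similarly, $ES^2\le K$, because $EJ_T^2\le K$ by Lemma A.1. Consequently,

$$\frac{Ef_T(\lambda)}{f(\lambda)}=ES+O(T^{2\kappa}\theta^5),\qquad\operatorname{var}\frac{f_T(\lambda)}{f(\lambda)}=\operatorname{var}S+O(T^{4\kappa}\theta^5).\tag{A.3}$$

*The bias.* By Lemma 2.2(a) and (A.1), $|f'''(\lambda+\alpha)|\le KL^3f(\lambda)$ on the window. There Taylor's formula gives

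$$\frac{f(\lambda+\alpha)}{f(\lambda)}=1+\alpha\frac{f'(\lambda)}{f(\lambda)}+\frac{\alpha^2}2\frac{f''(\lambda)}{f(\lambda)}+O(\theta^3).$$

We have $EJ_T=1$ and $N^{-m}f^{(m)}(\lambda)/f(\lambda)=O(\theta^m)$. Thus (A.2) and (3.1) yield $ES=1+b+O(\theta^3)$, where

$$b=\frac1{2N^2}\frac{f''(\lambda)}{f(\lambda)}\int x^2W(x)\,dx=O(\theta^2).$$

With (A.3) we obtain

$$\Big(\frac{Ef_T(\lambda)}{f(\lambda)}-1\Big)^2=b^2+O(T^{4\kappa}\theta^5).\tag{A.4}$$

*Covariances of $J_T$.* Since $U_\alpha=(2\pi H_{2,T})^{-1/2}\sum_th_{t,T}\varepsilon_te^{-i\alpha t}$, we have $\bar U_\alpha=U_{-\alpha}$ and $EU_\alpha U_\beta=\Gamma(\alpha+\beta)$, where

$$\Gamma(u)=H_{2,T}^{-1}\sum_th_{t,T}^2e^{-iut}=\int_\Pi\phi(u-\gamma)\phi(\gamma)\,d\gamma .$$

Put $F=|\Gamma|^2$. By Lemmas A.1 and 3.2, the cumulant of $U_\alpha,U_{-\alpha},U_\beta,U_{-\beta}$ is $O(\|\phi\|_1^2)=O(T^{2\kappa-1})$. Hence

$$\operatorname{cov}(J_T(\alpha),J_T(\beta))=F(\alpha-\beta)+F(\alpha+\beta)+O(T^{2\kappa-1}).\tag{A.5}$$

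In the convolution for $\Gamma(u)$, one of $|\gamma|$ and $|u-\gamma|$ is at least $|u|/2$. Lemma 3.2 thus gives

$$|\Gamma(u)|\le KT^{\kappa+1/2}\ell(u)^2\|\phi\|_1\le KT^{2\kappa}\ell(u)^2 .$$

By (1.2), for every $c$,

$$\int\frac{F(u+c)}{\ell(u+c)}\,\nu(du)\le KT^{4\kappa-1}.\tag{A.6}$$

Moreover, $F$ is a trigonometric polynomial of degree less than $T$ with constant term $\tau_T/T$. So $\int F\,d\nu=2\pi\tau_T/T$ for both measures.

*The variance.* Since $F$ and $W$ are nonnegative, (A.1) and (A.5) imply

$$\operatorname{var}S=(1+O(\theta))(Q_1+Q_2)+O(T^{2\kappa-1}),\tag{A.7}$$

where

$$Q_1=\iint F(\alpha-\beta)W_N(\alpha)W_N(\beta)\,\nu(d\alpha)\nu(d\beta),$$

$$Q_2=\iint F(2\lambda+\alpha+\beta)W_N(\alpha)W_N(\beta)\,\nu(d\alpha)\nu(d\beta).$$

The supremum and the total variation of $W_N$ are $O(N)$. The two bounds in (1.3) therefore give

$$\int W_N(\beta+u)W_N(\beta)\,\nu(d\beta)=N\int W^2+O\big(N^2(T^{-1}+|u|)\big).$$

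Each of the two measures is translation invariant on the group that carries it, so we may substitute $\alpha=\beta+u$ in $Q_1$. Using $T^{-1}+|u|=\{T\ell(u)\}^{-1}$ and (A.6), we get

$$Q_1=v+O(T^{4\kappa}N^2/T^2)=v+O(T^{4\kappa}\theta^8),\qquad v=N\int W^2\int F\,d\nu=2\pi\tau_T\frac NT\int W^2 .$$

Again by (A.6), $v=O(T^{4\kappa}\theta^4)$.

For $Q_2$, let $\alpha$ and $\beta$ lie in the window, and put $\sigma=2\lambda+\alpha+\beta$. Since $N\le C_1T$,

$$1+T|2\lambda|\le1+T|\sigma|+2c_2T/N\le K(T/N)(1+T|\sigma|).$$

Hence $W_N(\alpha)\le KN\le KT\ell(2\lambda)/\ell(\sigma)$. Inserting this bound, we integrate over $\alpha$ by (A.6) and then over $\beta$ by (A.2). The result is $Q_2\le KT^{4\kappa}\ell(2\lambda)$.

Since $T^{-1}\le\theta^5\le1$, (A.3) and (A.7) now give

$$\operatorname{var}\frac{f_T(\lambda)}{f(\lambda)}=v+O\big(T^{4\kappa}\{\theta^5+\ell(2\lambda)\}\big).\tag{A.8}$$

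*Integration over $\lambda$.* Relations (A.4) and (A.8) hold for both estimates at every frequency, uniformly over $\mathscr X_T$. Integrate them with respect to either Lebesgue measure or the discrete measure. Since $\ell(2\lambda)\le\ell(\lambda)+\ell(\lambda-\pi)$, (1.2) and (2.3) with $p=1$ bound both remainders by $KT^{4\kappa-1}\log T$. This is $o(T^{-4/5})$ for $\kappa<1/20$.

The integrals of $b^2$ and $v$ are the leading terms in (a) and (b). We have $b^2=O(\theta^4)$ and $v=O(\tau_T\theta^4)$, and the integral of $\theta^4$ is $O(T^{-4/5})$ by (2.3) with $p=4/5$. This proves (a) and (b), for both the integrated and the summed criteria. Adding them gives (c). $\square$
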